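# SOLUTIONS OF TWO GAMES OF PREDICTION OF PERIODIC SEQUENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two games introduced by Shubert in 1971 are considered. In both, Emitter produces a periodic binary sequence and Predictor, having seen a part of it, guesses the next digit. (1) The zero-sum game with random period is solved for every period distribution and every observation length $n$. Its value and optimal strategies for both players are obtained from one maximum flow, in $O(n^3)$ operations. (2) For the nonzero-sum game with positive, strictly decreasing penalties for long periods and long observation, all equilibrium points are described by a finite backward recursion. (3) Shubert suspected that these points are equivalent and interchangeable. This fails on open sets of penalties. For every $K\ge2$ and $\varepsilon>0$ there is a nonempty open set on which the game has $K$ pairwise noninterchangeable equilibrium points with distinct payoffs to each player, and Emitter earns more than $\frac12-\varepsilon$ at one of them and less than $\varepsilon$ at the others.

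## 1. INTRODUCTION.

In an emission-prediction game one player generates a sequence, and the other watches it and then forecasts its continuation. Games with an unrestricted sequence were studied by Blackwell [2], Dubins [6] and Karlin [10]. Drucker [5] considered a single prediction made at a freely chosen time, and Smith [13] the prediction of periodic words by automata. The games with a periodic sequence are due to Shubert [12]. For the two that he did not solve, his results are as follows.

(1) The game $G(\nu,n)$, in which the period has distribution $\nu$ and $n$ digits are observed, has a value and optimal strategies. The value is found when the periods above $n+1$ have probability more than $\frac12$, when the period $[n/2]+1$ is more probable than all longer ones together, and in one example. Otherwise it is left as a nonlinear program in $2^n$ variables.

(2) His most general game $G(c_1,c_2)$, in which Emitter chooses the period and Predictor chooses when to stop, has an equilibrium point. He suspected that all equilibrium points are equivalent (give the same payoffs) and interchangeable (remain equilibrium points when their components are exchanged).

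We know of no later work on either problem. In Section 3 we solve $G(\nu,n)$ with no hypothesis on $\nu$ or $n$. In Section 4 we strengthen the existence theorem (2), for positive strictly decreasing penalties, to a description of all equilibrium points. An accidental tie between two payoffs easily produces nonequivalent points, so the substance of the conjecture is whether it holds for typical penalties. In Section 5 we show that it fails on open sets. On suitable such sets the number of equilibrium payoffs exceeds any given bound, and Emitter's payoffs come close to both ends of their possible range $(0,\frac12]$.

Several tools are borrowed. The basic one is the periodicity theorem of Fine and Wilf [7]. The solution of a fractional vertex cover problem by a bipartite flow goes back to Nemhauser and Trotter [11], and conflict graphs are used in a similar way in adversarial classification [1], [4]. Predictor's strategies are written in sequence form [14]. The words of Lemma 2.2 are nested in the manner of Zimin words.

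## 2. PRELIMINARIES.

Let $\Omega$ be the set of periodic binary sequences, $\pi(\omega)$ the *least* period of $\omega$, and $\Omega_t=\{\omega:\pi(\omega)=t\}$. A word is a finite binary string, $|a|$ is its length, and $\emptyset$ is the empty word. A border of $a$ is a shorter word, possibly empty, that is both a prefix and a suffix of $a$.

For $a\ne\emptyset$ let $\lambda(a)\le|a|$ be the smallest period of a sequence beginning with $a$. Exactly one sequence $\omega^a$ attains it. If $i$ is the digit following $a$ in $\omega^a$, then
$$\lambda(a)=\lambda(ai)<\lambda(a(1-i)).$$

The theorem of Fine and Wilf [7] states that two sequences which repeat after $s$ and $t$ places respectively, and agree in the first $s+t-\gcd(s,t)$ places, are identical.

Fix $n\ge1$. Let $\Gamma_n$ be the graph on the positive integers in which $s$ and $t$ are adjacent when
$$s+t-\gcd(s,t)>n.$$
Loops are included, except that the loop at $2$ is deleted when $n=1$.

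**Lemma 2.1:** There exist $\omega\in\Omega_s$ and $\omega'\in\Omega_t$ whose first difference is in place $n+1$ if and only if $s$ and $t$ are adjacent in $\Gamma_n$.

**Proof:** Necessity follows from the theorem of Fine and Wilf, together with the fact that the two members of $\Omega_2$ differ in the first place.

For sufficiency put $m=s+t-\gcd(s,t)$. Deleting the first digit preserves least periods. It is therefore enough to find a pair whose first difference is in place $m$.

If $s=t$, then $t\ge3$, and we repeat the words $0^{t-2}10$ and $0^{t-2}11$.

Let $s<t$. Suppose that $\omega,\omega'$ repeat after $s,t$ places and first differ in place $m$. Let $s'\mid s$ and $t'\mid t$ be their least periods, and let $\mu_k$ be the group of $k$-th roots of unity. By Fine and Wilf,
$$|\mu_{s'}\cup\mu_{t'}|=s'+t'-\gcd(s',t')\ge m=|\mu_s\cup\mu_t|,$$
so the two unions coincide. Looking at primitive roots, we obtain $t'=t$, and also $s'=s$ unless $s\mid t$.

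If $s\mid t$, take any $\omega\in\Omega_s$ and obtain $\omega'$ by changing its digits in places $t,2t,\dots$. If $s\nmid t$, consider the differences $f-g$ of real sequences that repeat after $s$ and $t$ places. They form a space of dimension $m$, so a nonzero difference vanishes in the first $m-1$ places. By Fine and Wilf, $f_m\neq g_m$. Apply to $f$ and $g$ a map into $\{0,1\}$ that separates these two numbers. ∎

The next lemma plants an arbitrary binary tree among the periodic sequences. A complete prefix code is a finite set of words such that every infinite sequence begins with exactly one of them.

**Lemma 2.2:** Let $z_1,\dots,z_m$ be a complete prefix code, listed in any order, and let $k\ge1$. There is a word $u$ beginning with $0$, of length $T\le Ck$ with $C$ depending only on the code, such that:

(i) for $0\le j\le k$, both $\lambda(u0^j0)$ and $\lambda(u0^j1)$ are at most $T$;

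(ii) for each $i$, exactly one sequence of period at most $T$ begins with $u0^{k+1}z_i$, and the periods $t_i$ of these sequences satisfy $T>t_1>\dots>t_m>T/2$.

**Proof:** Put
$$u_0=0^k10^k,\qquad v_i=u_{i-1}0^{k+1}z_i,\qquad u_i=v_i\,1^{|v_i|}\,u_{i-1},\qquad u=u_m.$$
The bound on $T$ is clear. The borders of $u_0$ are $0^j$, $0\le j\le k$.

The word $1^{|v_i|}0$ occurs in $u_i$ exactly once. A border of $u_i$ longer than $u_{i-1}$ begins with $0$, so as a suffix it starts inside $v_i$ and contains this occurrence. As a prefix it would then contain a second one. Hence the borders of $u$ are exactly the words $0^j$ ($0\le j\le k$) and $u_0,\dots,u_{m-1}$.

The sequences of period at most $T$ beginning with $u$ are the sequences $usss\cdots$, where $u=vs$ and $v$ is a border. For $v=0^j$ the word $s$ begins with $0^{k-j}1$. For $v=u_{i-1}$ it begins with $0^{k+1}z_i$. Both assertions follow, with $t_i=T-|u_{i-1}|$. ∎

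## 3. ZERO-SUM GAMES WITH RANDOM PERIOD.

The game $G(\nu,n)$ is played as follows.

(1) A period $t$ is drawn from a known distribution $\nu$, and Emitter selects a sequence in $\Omega_t$.

(2) Predictor sees its first $n$ digits and guesses the next one.

(3) Emitter receives $1$ if the guess is wrong and $0$ otherwise.

Let $N(I)$ be the set of neighbours of $I$ in $\Gamma_n$. Call $I$ independent if $I\cap N(I)=\emptyset$. Every $t\ge n+2$ is adjacent to all vertices, so these periods can be merged into one vertex carrying their total probability. This leaves $n+2$ vertices.

**Proposition 3.1:** For every $\nu$ and $n\ge 1$, the value of $G(\nu,n)$ is
$$v=\tfrac12\min_{I\text{ independent}}\{1-\nu(I)+\nu(N(I))\}=\tfrac12\max_m\sum_{s,t}m(s,t).\tag{1}$$
Here $m$ ranges over the symmetric nonnegative matrices that vanish on nonadjacent pairs and satisfy $\sum_tm(s,t)\le\nu(s)$ for all $s$. Optimal $I$ and $m$ can be computed in $O(n^3)$ arithmetic operations, and the following strategies are then optimal.

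*Predictor:* if the observed word begins a sequence whose period is in $I$, predict the next digit of that sequence. Otherwise toss a fair coin.

*Emitter:* fix for each edge a pair of sequences as in Lemma 2.1. Given the period $s$, select the edge $\{s,t\}$ with probability $m(s,t)/\nu(s)$ and emit the member of its pair that lies in $\Omega_s$. For a loop, choose the member by a fair coin. With the remaining probability emit any member of $\Omega_s$.

**Proof:** For independent $I$, Lemma 2.1 shows that Predictor's rule is well defined. It never errs on a period in $I$. On a period outside $I\cup N(I)$ it either predicts correctly or tosses the coin. Its error probability is therefore at most $\frac12\{1-\nu(I)+\nu(N(I))\}$.

Under Emitter's rule the two members of a pair are equally likely, and exactly one of them defeats any given pure strategy. So the error probability is at least $\frac12\sum m(s,t)$.

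It remains to make the two bounds meet. Take two copies of the merged vertex set. Join a source to $s$ in the first copy with capacity $\nu(s)$, and join $t$ in the second copy to a sink with capacity $\nu(t)$. Join $s$ to $t$ with infinite capacity whenever they are adjacent. A maximum flow and a minimum cut are found in $O(n^3)$ operations [8]. Their common value is
$$\Phi=1-\nu(X)+\nu(N(X)),$$
where $X$ is the part of the first copy on the source side of the cut.

Averaging the flow with its transpose gives an admissible $m$ of total mass $\Phi$. The mass at the merged vertex is divided in proportion to $\nu$. The set $I=X\setminus N(X)$ is independent, and $N(I)\subset N(X)\setminus X$. Hence $\nu(I)-\nu(N(I))\ge\nu(X)-\nu(N(X))$, and both bounds equal $\Phi/2$. ∎

Put $h=[n/2]+1$, $H=\{1,\dots,h\}$ and $H'=\{h+1,h+2,\dots\}$. Proposition 3.6 of [12] gives $v=\nu(H')$ when $\nu(h)>\nu(H')$. The exact range of this formula is the following.

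**Corollary 3.2:** Always $v\le\nu(H')$. Equality holds if and only if $\nu(J)\le\nu(N(J)\cap H)$ for every $J\subset H'$.

**Proof:** The set $H$ is independent, and $h$ is adjacent to every member of $H'$. Taking $I=H$ in (1) gives the inequality. If the condition holds, the max-flow min-cut theorem gives a flow from $H'$ into $H$ of value $\nu(H')$. Adding its transpose gives an admissible $m$ of mass $2\nu(H')$. If the condition fails for $J$, then $I=H\setminus N(J)$ has $N(I)\subset H'\setminus J$, and (1) gives $v<\nu(H')$. ∎

The arithmetic in the definition of $\Gamma_n$ has a real effect on the value.

**Corollary 3.3:** If $\nu$ is uniform on $\{1,\dots,n+1\}$, then $v=\frac12$ if and only if $n+2$ is prime.

**Proof:** We have $v=\frac12$ exactly when some admissible $m$ has both marginals equal to $\nu$. The mean of $s+t$ under such an $m$ is $n+2$, whereas $s+t\ge n+1+\gcd(s,t)$ on every edge. So $m$ is carried by the coprime pairs with $s+t=n+2$. Thus every $s\le n+1$ is prime to $n+2$. Conversely, if $n+2$ is prime, take $m(s,n+2-s)=1/(n+1)$. ∎

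**Example:** Let $n=5$ and let $\nu$ be carried by $\{1,\dots,5\}$. The edges among these periods are $\{2,5\},\{3,4\},\{3,5\},\{4,5\}$. The independent sets $\{1,2,3\}$, $\{1,2,4\}$, $\{1,5\}$, $\{1\}$ give the four values computed in [12].

## 4. NONZERO-SUM GAMES.

The game $G(c_1,c_2)$ is played as follows.

(1) Emitter chooses any $\omega\in\Omega$.

(2) Predictor observes digits until he decides to stop, after $n\ge0$ of them, and guesses the next one. A pure strategy is a complete prefix code with a guess attached to each word.

(3) A wrong guess pays $c_1(\pi(\omega))$ to Emitter and $0$ to Predictor. A correct guess pays $0$ to Emitter and $c_2(n)$ to Predictor.

From now on both penalties are **positive and strictly decreasing to zero**, with $c_1(1)=c_2(0)=1$. We identify two mixed strategies of Predictor if, for every word $a$ and digit $i$, they give the same probability of stopping at $a$ and guessing $i$.

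Write $b(t)=1/c_1(t)$ and $c(n)=c_2(n)$. For $a\neq\emptyset$ put
$$b_a=b(\lambda(a)),\qquad g_a=|b_{a0}-b_{a1}|>0.$$
When a word $a$ is under discussion, $c$ stands for $c(|a|)$ and $c'$ for $c(|a|+1)$.

A *state* of $a$ is a triple $(q,e,w)$ obtained by finitely many applications of the following two rules.

**(L)** If $a\ne\emptyset$ and $0\le q\le g_a$, then $(q,b_a,c)$ is a state of $a$.

**(J)** Let $(r,e_0,w_0)$ and $(r,e_1,w_1)$ be states of $a0$ and $a1$. Choose a real $e\le\min(e_0,e_1)$ and positive $\theta_0,\theta_1$ with sum $1$. Put
$$p_0=e_1-e,\quad p_1=e_0-e,\quad q=r+p_0+p_1,\quad w=\max\{c\theta_0,\ c\theta_1,\ \theta_0w_0+\theta_1w_1\}.$$
Suppose that $q>0$, that $c\theta_i=w$ whenever $p_i>0$, and that $\theta_0w_0+\theta_1w_1=w$ if $r>0$. Then $(q,e,w)$ is a state of $a$.

The finite tree of these applications is a *derivation*. Up to a common factor, $q$ will be the probability that Predictor has not stopped before $a$, and $e$ the probability that he has already guessed wrongly. The number $w$ will be his best conditional payoff at $a$.

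By induction $c/2\le w\le c$ in every state. The only state with $q=0$ is $(0,b_a,c)$. Rule (J) can be solved explicitly in terms of
$$F_i=\frac{c\,w_{1-i}}{c-w_i+w_{1-i}},\qquad\text{for which}\qquad F_i-\frac c2=\frac{c\,(w_0+w_1-c)}{2(c-w_i+w_{1-i})}.\tag{2}$$

**Lemma 4.1:** Rule (J) yields exactly the triples with $q=r+e_0+e_1-2e>0$ of the following three kinds.

**(S)** Either $w_0+w_1=c$, or $r=0$ and $w_0+w_1<c$. Here $e\le\min(e_0,e_1)$ and $w=c/2$.

**(C)** $w_0+w_1\ge c$ and $e=\min(e_0,e_1)$. Here $w=F_i$ if $e_i<e_{1-i}$, and $w$ is any number between $F_0$ and $F_1$ if $e_0=e_1$.

**(E)** $r=0$, $e_0\ne e_1$, $e=\min(e_0,e_1)$ and $\max(c/2,c')\le w<c$.

**Proof:** If $p_0,p_1>0$, then $\theta_0=\theta_1=\frac12$ and the conditions are those of (S).

Next note that $c\theta_i\le\theta_0w_0+\theta_1w_1$ is equivalent to $\theta_i\le F_i/c$. If $r>0$ and only $p_i$ is positive, then $\theta_i=F_i/c$. The remaining condition $\theta_i\ge\frac12$ says, by (2), that $w_0+w_1\ge c$.

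If $r>0$ and $p_0=p_1=0$, the conditions are $1-F_1/c\le\theta_0\le F_0/c$. By (2) this interval is nonempty exactly when $w_0+w_1\ge c$, and on it $w$ runs between $F_1$ and $F_0$.

If $r=0$ and only $p_i$ is positive, then $w_0=w_1=c'$ and $w=c\theta_i$, which gives (E). The boundary cases of (S) and (C) are instances of the cases just listed. ∎

A derivation of a state $(M,0,w)$ of $\emptyset$ defines a pair of strategies. Emitter starts at $\emptyset$ and passes from each (J)-word $a$ to $ai$ with probability $\theta_i$. On reaching an (L)-word $a$ he emits $\omega^a$. Predictor stops at $a$ and guesses $i$ with unconditional probability $p_i/M$. At an (L)-word we put $p_i=q$ for the digit $i$ following $a$ in $\omega^a$, and $p_{1-i}=0$.

Let $n^*$ be the least integer with $c_2(n^*)\le\frac14$, and let $T^*$ be the largest $t$ with $c_1(t)\ge c_1(n^*)/(3n^*)$.

**Proposition 4.2:** The equilibrium points of $G(c_1,c_2)$ are exactly the pairs defined by derivations of states $(M,0,w)$ of $\emptyset$. The payoffs are $1/M\le\frac12$ to Emitter and $w$ to Predictor. Every such derivation uses only words of length less than $2T^*$.

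**Proof:** Take a derivation. By induction from the root, $q/M$ and $e/M$ are the probabilities described above. Let $\omega$ pass through the (L)-word $a$. Then $M$ times the error probability against $\omega$ is $b_a$ if the next digit of $\omega$ agrees with $\omega^a$, and $b_a+q\le b_a+g_a$ otherwise. In both cases this is at most $b(\pi(\omega))$, with equality for $\omega^a$. So Emitter's strategy is a best reply and earns $1/M$.

By induction from the leaves, $w$ is Predictor's best conditional payoff at each word of the derivation. The conditions in (J) say that he uses only actions attaining it. So his strategy is also a best reply.

Conversely, let $(x,y)$ be an equilibrium point with payoffs $v_1,v_2$. Predictor can guess at once, so $v_2\ge\frac12$. The guess is thus correct with probability at least $\frac12$, and $v_1\le\frac12$.

If $P$ is the probability of stopping after fewer than $n^*$ digits, then $\frac12\le P+(1-P)/4$, so $P\ge\frac13$. Hence, for some $a$ with $|a|<n^*$ and some $i$, the strategy $y$ stops at $a$ and guesses $i$ with probability at least $1/(3n^*)$. By repeating the word $a(1-i)$, Emitter earns at least $c_1(n^*)/(3n^*)$. Therefore $v_1>0$, and $x$ uses only periods at most $T^*$. Any two sequences it uses differ within $2T^*-1$ places.

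Put $M=1/v_1$. Define $q(a)$, $e(a)$, $p_i(a)$ as $M$ times the corresponding probabilities under $y$. If $x$ gives the prefix $a$ positive probability, let $\theta_i$ be the conditional probability of the next digit $i$, and let $w(a)$ be Predictor's best conditional payoff. Since $x$ is a best reply,
$$M\cdot\Pr(\text{error against }\omega)\le b(\pi(\omega))\quad\text{for all }\omega,\text{ with equality on the support of }x.\tag{3}$$
Since $y$ is a best reply, it uses only conditionally optimal actions at the words reached with positive probability.

Grow a tree from $\emptyset$, branching at $a$ whenever $q(a)>0$ and $\theta_0,\theta_1>0$. All its words have positive $x$-probability and length less than $2T^*$. At a branching word the optimality of $y$ is precisely (J). There are two kinds of leaves.

If $q(a)=0$, all sequences through $a$ have the same error probability. By (3), $e(a)=b_a$, and $x$ uses only $\omega^a$ among them. Thus $w(a)=c$.

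If $q(a)>0$ and $\theta_i=1$, then Predictor stops and guesses $i$, because $c'<c$. Again $w(a)=c$. Now (3) gives $e(a)=b_{ai}$ and $e(a)+q(a)\le b_{a(1-i)}$, and $x$ uses only $\omega^{ai}$ among the sequences through $a$. It follows that $a\ne\emptyset$, $\omega^{ai}=\omega^a$ and $q(a)\le g_a$.

In both cases (L) holds. So the tree is a derivation of $(M,0,v_2)$, and it defines $(x,y)$. ∎

**Remark:** In Lemma 4.1 the conditions on $q,e$ are separate from those on $w$. With the depth bounded by $2T^*$, the states of each word therefore form a finite union of products of a plane polyhedron and an interval. These sets are computed from the longest words backwards.

**Example:** Let $c_2(1)=\frac12$. By (L), $(r,1,\frac12)$ is a state of the words $0$ and $1$ for $0\le r\le b(2)-1$. By (S), $(r+2,0,\frac12)$ is a state of $\emptyset$. So every number in $[1/(1+b(2)),\frac12]$ is an equilibrium payoff to Emitter. This already contradicts the conjecture as stated, but the construction rests on an exact tie.

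## 5. NONEQUIVALENT EQUILIBRIUM POINTS.

**Proposition 5.1:** For every $K\ge2$ and $\varepsilon>0$ there are an integer $D$ and a nonempty open set of admissible initial values $(c_1(2),\dots,c_1(D);\,c_2(1),\dots,c_2(D))$ with the following property. Every game $G(c_1,c_2)$ whose penalties begin with such values has $K$ equilibrium points such that:

(i) no two give the same payoff to Emitter, and no two give the same payoff to Predictor;

(ii) no two are interchangeable;

(iii) Emitter earns more than $\frac12-\varepsilon$ at one of them and less than $\varepsilon$ at the others.

We first study the limiting case in which periods above some $T$ are worthless to Emitter. Call a word $a$ *free* if $\lambda(a0),\lambda(a1)\le T$, and *forced* if exactly one of these inequalities holds. Let $\mathcal T$ be the tree of words all of whose proper prefixes are free. By Fine and Wilf its words have length less than $2T$. Its leaves are forced words.

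Until Step 6 below, states are understood within $\mathcal T$, with two modifications. At a forced word only (L) is used, and every $q\ge0$ is allowed. Also, $b$ is replaced by an arbitrary increasing sequence $\beta(1),\dots,\beta(T)$. The rules are invariant under adding a constant to $\beta$ and $e$, and under multiplying $\beta,q,e$ by a positive constant. Lemma 4.1 remains valid.

A *ray* of a nonempty word is a half-line of states $(q,\kappa-\alpha q,w)$, $q\ge q_0$, obtained in one of three ways.

(1) By (L) at a forced word. Then $\alpha=0$ and $w=c$.

(2) By (S) from two fixed states, with $e\to-\infty$. Then $\alpha=\frac12$ and $w=c/2$.

(3) By (C) from rays of $a0$ and $a1$ with $w_0+w_1\ge c$. Here we take $i$ with $e_i\le e_{1-i}$ for all large $r$, so that $\alpha_i\ge\alpha_{1-i}$. Then $w=F_i$ and
$$\alpha=\frac{\alpha_i}{1+\alpha_i-\alpha_{1-i}}=(1-\alpha)\alpha_i+\alpha\,\alpha_{1-i}.\tag{4}$$

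We call $(\alpha,w)$ the *data* of the ray. Always $0\le\alpha\le\frac12$. In case (3), $\alpha=\max(\alpha_0,\alpha_1)/(1+|\alpha_0-\alpha_1|)$, which is strictly increasing in each of $\alpha_0,\alpha_1$.

A *track* over $[q_0,\infty)$ is a closed set of states
$$\{(q,E(q),w):q\ge q_0,\ w\in W(q)\}$$
that contains a ray. Here $E$ is continuous and piecewise linear with slopes in $[-\frac12,0]$, and each $W(q)$ is a nonempty interval. A ray is itself a track.

**Lemma 5.2:** (i) Every nonempty word of $\mathcal T$ has a track over $[0,\infty)$.

(ii) Let $Q$ be a connected set of states of one child of $a$, all with $q\ge q_0>0$. Let the other child have a track over $[q_0,\infty)$. If $w_0+w_1\ge c$ for all pairs of these states with equal first coordinates, then the states obtained from such pairs by (C) form a connected set.

**Proof:** (i) For a forced word use (L). For a free word take tracks of its children. Let $r^*$ be the least $r$ at which some $w_0\in W_0(r)$ and $w_1\in W_1(r)$ have sum at most $c$, with $r^*=\infty$ if there is none.

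Begin with the states given by (L) for $0\le q\le g_a$ and by (E) at $q=g_a$. If $r^*=0$, complete the track with the ray given by (S) at $r=0$.

If $r^*>0$, add all states given by (C) for $r\le r^*$. Locally let $E_i\le E_{1-i}$, with slopes $-\alpha_i$ and $-\alpha_{1-i}$. Then $q=r+E_{1-i}(r)-E_i(r)$ has slope at least $\frac12$ in $r$. The slope of $e$ in $q$ is $-\alpha_i/(1+\alpha_i-\alpha_{1-i})\in[-\frac12,0]$. For each $r$ the pairs with $w_0+w_1\ge c$ form a nonempty compact convex set, so the resulting values of $w$ form an interval. The set of states obtained is closed.

If $r^*=\infty$, the rays of the children combine into a ray. If $0<r^*<\infty$, closedness gives a pair at $r^*$ with sum at least $c$, and hence a pair with sum exactly $c$. Rule (S) applied to this pair completes the track with a ray.

(ii) To each point of $Q$ the rule assigns a nonempty segment of states. This correspondence is locally bounded and has a closed graph. It is thus upper semicontinuous with connected values, and maps a connected set onto a connected set. ∎

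**Proof of Proposition 5.1:** We may assume $\varepsilon<\frac14$. We leave $c(0)$ free and divide Predictor's payoffs by it at the end.

*Step 1: the tree.* Take $d$ with $2^d\ge K$. Apply Lemma 2.2 to the complete prefix code consisting of all words of length $d$ followed by one of the ten words
$$00000,\ 00001,\ 00010,\ 00011;\qquad 001000,\ 001001,\ 00101,\ 0011;\qquad 01,\ 1.\tag{5}$$
Since $T\le Ck$, we can choose $k$ even and so large that $(\log_2T)/k<\varepsilon$.

Let $h_0,\dots,h_{2^d-1}$ be the extensions of $u0^{k+1}$ by $d$ digits. By Lemma 2.2 they belong to $\mathcal T$, and the leaves below $h_j$ are its extensions by the ten words (5). Call this subtree *block $j$*. Order the code so that the periods of the leaves increase block by block, starting with block $0$, and within each block in the order (5).

Fix $\beta(1)=0$ and $\beta(2)=1$. For each $j$ single out one increment $\Delta_j=\beta(t+1)-\beta(t)$ lying between the periods of the fourth and fifth leaves of block $j$. Changing $\Delta_j$ only translates $\beta$ on each of the other blocks.

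*Step 2: the choice of $c(1),\dots,c(2T)$.* Put $n_0=|h_j|+1>T+k$, $\gamma_l=c(n_0+l)$ and $\xi_l=4^{-l}\gamma_0/2$. We take a strictly decreasing positive sequence with $c(1)<\gamma_0+\xi_{n_0}$ and with
$$(\gamma_0,\gamma_1,\gamma_2,\gamma_3,\gamma_4,\gamma_5)\quad\text{close to}\quad(1.63,\ 1,\ 1,\ 1,\ \tfrac35,\ \tfrac14).$$
Such sequences form a nonempty open set.

The number $w$ of a ray is a rational function of $c(1),\dots,c(2T)$. This function depends only on the cases (1)–(3) and the indices $i$ used to build the ray, so there are finitely many such functions. By (2), (4) and induction, its value when all arguments equal $1$ is $1-\alpha$. Different values of $\alpha$ thus give different functions. After discarding a set of measure zero, we may assume that, whatever $\beta$ is,
$$\text{rays with different }\alpha\text{ have different }w.\tag{6}$$

*Step 3: rays of the word $0$ have small $\alpha$.* Suppose that a nonempty free word $a\in\mathcal T$ has, $l$ levels below it, a leaf of length at most $n_0$. We claim that
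$$w_0+w_1>c\ \text{ for all states of its children},\qquad w\ge\gamma_0/2+\xi_l\ \text{ for all states of }a.\tag{7}$$
The second inequality holds with $l=0$ at the leaf itself. Inductively, one child has $w\ge\gamma_0/2+\xi_{l-1}$ and the other has $w\ge\gamma_0/2$. Since $c<\gamma_0+\xi_l$, we get $w_0+w_1-c\ge3\xi_l$. So (S) does not apply. As $|w_0-w_1|\le c/2$, formula (2) gives $F_i\ge c/2+\xi_l$. Rules (L) and (E) give $w\ge\gamma_0$. This proves (7).

A word of $\mathcal T$ of length at least $T$ has at most $T$ leaves below it, because they have distinct periods. One of them therefore lies within $\log_2T<k/2$ levels. All shorter words are free. By (7), rule (S) cannot be used at a nonempty word of length at most $T+k/2$.

Next consider a ray of a word with $m$ leaves below it, a leaf counting as below itself. If case (2) occurs only at $l$ or more levels below this word, then
$$2l\alpha\le\log_2m.$$
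This is trivial if $l=0$ or the word is forced. Otherwise let $m_0,m_1$ count the leaves below the children, and let $\mathsf H$ be the binary entropy. Concavity of the logarithm, the bound $\mathsf H(\alpha)\ge2\alpha$, induction and (4) give
$$\log_2m\ \ge\ \mathsf H(\alpha)+(1-\alpha)\log_2m_i+\alpha\log_2m_{1-i}\ \ge\ 2\alpha+2(l-1)\alpha.$$
Taking $l=k/2$, we obtain $\alpha\le(\log_2T)/k<\varepsilon$ for all rays of words of length $T$. By (4) the same bound holds for all rays of the word $0$.

*Step 4: each block has two rays.* Write $h=h_j$ and $\Delta=\Delta_j$. We find rays of the following words.

| word | reason | data $(\alpha,w)$ |
|---|---|---|
| $h0000$, $h0001$ | (C), since $2\gamma_4>\gamma_3$ | $(0,\gamma_4)$ |
| $h000$ | (C), since $2\gamma_4>\gamma_2$ | $(0,\gamma_4)$ |
| $h00100$ | (S) at $r=0$, since $2\gamma_5<\gamma_4$ | $(\frac12,\gamma_4/2)$ |
| $h0010$ | (S) as in Lemma 5.2(i), where $r^*<\infty$ since $\gamma_4/2+\gamma_4<\gamma_3$ | $(\frac12,\gamma_3/2)$ |
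| $h001$ | (C), since $\gamma_3/2+\gamma_3>\gamma_2$ | $\big(\frac13,\ \gamma_2\gamma_3/(\gamma_2+\gamma_3/2)\big)$ |

Up to a common translation, the rays of $h000$ and $h001$ have $e=\kappa_0$ and $e=\kappa_1+\Delta-q/3$ respectively. Both are valid for $q\ge q_1$, and $\kappa_0,\kappa_1,q_1$ do not depend on $\Delta$. For large $\Delta$ these two lines cross at
$$\rho_j=3(\kappa_1+\Delta-\kappa_0)>q_1.$$

At $h00$ we have $c\approx1$, $w_0\approx\frac35$ and $w_1\approx\frac23$. Thus (C) applies, with $F_0\approx\frac58$ and $F_1\approx\frac9{14}$. Since $\frac58<0.63<\frac9{14}$,
$$F_0<\gamma_0-\gamma_1<F_1.$$
Hence the states of $h00$ include the segment $\{(\rho_j,\kappa_0,w):\gamma_0-\gamma_1\le w\le F_1\}$. They also include a ray with data $(\frac14,F_1)$ issuing from its upper end.

The word $h01$ is forced and has $w=\gamma_1$. By Lemma 5.2(ii), rule (C) carries the union of this segment and this ray to a connected set of states of $h0$. That set contains a ray with $\alpha=\frac15$ and $w>\gamma_0/2$, which we call the *C-ray*. At the lower end of the segment $w_0+w_1=\gamma_0$, so (S) attaches a ray with data $(\frac12,\gamma_0/2)$ to the set. We call it the *S-ray*.

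Both rays thus lie in one connected set $Q_j$ of states of $h_j0$, and $q\ge\rho_j$ on $Q_j$.

*Step 5: rays of the word $0$.* Let $0\le j<K$ and $\sigma\in\{S,C\}$. Use the $\sigma$-ray in block $0$, the S-ray in blocks $1,\dots,j$, and the C-ray in the remaining blocks.

Combine rays by (C) at every nonempty prefix of $h_0,\dots,h_{2^d-1}$. This is allowed by (7), because each word $h_j1$ is a leaf of length $n_0$. For each child not yet supplied with a ray, use a ray in a fixed track over $[0,\infty)$.

We obtain rays $R(j,\sigma)$ of the word $0$, with data $\alpha(j,\sigma)$ and $w(j,\sigma)$. By the monotonicity of (4), $\alpha(j,\sigma)$ strictly increases with $j$. Together with Step 3 it also gives
$$0<\alpha(j,C)<\alpha(j,S)<\varepsilon.$$

Consider the siblings of the words on the path from $0$ to $h_00$. Exactly $d$ of them lie above other blocks. Their rays are valid for $q\ge q_2$, where $q_2$ does not depend on $\Delta_0$. All the other siblings have tracks over $[0,\infty)$. Choose $\Delta_0$ so large that $\rho_0\ge q_2$, and apply Lemma 5.2(ii) repeatedly, starting from $Q_0$. For each $j$, the far parts of $R(j,S)$ and $R(j,C)$ then lie in one connected set of states of the word $0$.

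Let $w_*$ be the least of the numbers $w(j,\sigma)$, attained at $(j_*,\sigma_*)$. Let $\sigma$ now denote the letter other than $\sigma_*$. By (6), the $K$ numbers $w(j,\sigma)$ are distinct, and $w(j_*,\sigma)>w_*$. So at least $K-1$ of them exceed $w_*$.

Choose $c(0)$ so that $c(0)/2$ lies strictly between $w_*$ and the least of the numbers $w(j,\sigma)$ exceeding $w_*$. Then $c(0)>2w_*\ge c(1)$. We now have:

(a) $K-1$ rays $R(j,\sigma)$ of the word $0$, with distinct $\alpha\in(0,\varepsilon)$ and distinct $w>c(0)/2$;

(b) by connectedness, a state $(\bar r,\bar e,c(0)/2)$ of the word $0$.

Interchanging the two digits shows that the word $1$ has the same states.

*Step 6: the equilibrium points.* Put $b(t)=1+\eta\beta(t)$ for $t\le T$, with $\eta>0$ small. A state $(q,e,w)$ becomes $(\eta q,1+\eta e,w)$.

Each ray in (a) then contains a state $(M,0,w)$ with $M=(1+\eta\kappa)/\alpha$. By (C) this is also a state of $\emptyset$. Applying (S) at $\emptyset$ to the state (b) gives a state $(M,0,c(0)/2)$ with $M=\eta\bar r+2(1+\eta\bar e)$.

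Take $b(T+1)$ larger than $b(T)$ plus all these numbers $M$, and continue $b$ increasingly. Then $q\le g_a$ at every forced word used. So we have $K$ derivations in the sense of Section 4, and by Proposition 4.2 they give $K$ equilibrium points.

Predictor's normalized payoffs are $\frac12$ and the distinct numbers $w/c(0)>\frac12$. As $\eta\to0$, Emitter's payoffs tend to $\frac12$ and to the distinct numbers $\alpha<\varepsilon$. Hence (i) and (iii) hold for all small $\eta$.

For small $\eta$, any two of the derivations also share a word at which
$$\text{one has }p_0,p_1>0\text{ and the other has }w>c/2.\tag{8}$$
For the point arising from (b) and any other point, this word is $\emptyset$. For the points arising from $R(j,\sigma)$ and $R(j',\sigma)$ with $j<j'$, it is $h_{j'}0$.

Emitter's strategy from the second derivation in (8) reaches this word with positive probability. Against it, one of the two guesses there earns at most $c/2<w$. Predictor's strategy from the first derivation makes that guess with positive probability, so it is not a best reply. This proves (ii).

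*Step 7: openness.* Consider the parameters $b(2),\dots,b(2T)$, $c(0),\dots,c(2T)$. Let $U$ be the set of admissible values for which there exist $K$ derivations, using only words of $\mathcal T$, that satisfy (i), (iii) and (8). Projections of semialgebraic sets are semialgebraic [3], so $U$ is semialgebraic.

We have chosen coordinates for the parameters in the following order:

1. $c(1),\dots,c(2T)$;
2. the increments of $\beta$ beyond $\beta(2)$, other than the $\Delta_j$;
3. the $\Delta_j$ with $j\ge1$, and then $\Delta_0$;
4. $c(0)$, then $\eta$, then $b(T+1),\dots,b(2T)$.

Each choice could be made from a set of positive measure depending on the earlier ones, and every outcome lies in $U$. By Tonelli's theorem $U$ has positive measure. A semialgebraic set of positive measure has an interior point [3].

Dividing $c$ by $c(0)$ and passing to $c_1=1/b$ is an open map. It gives the required open set, with $D=2T$. ∎

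**Remark:** The penalties in Proposition 5.1 are specially constructed. For a prescribed pair of penalties, Proposition 4.2 reduces the question of equivalence to a finite computation. We have not determined the answer for whole families such as geometric penalties.

## REFERENCES

[1] A. N. Bhagoji, D. Cullina, P. Mittal, "Lower bounds on adversarial robustness from optimal transport," Advances in Neural Information Processing Systems 32 (2019).

[2] D. Blackwell, "The prediction of sequences," RAND Research Memorandum RM 1570 (1955).

[3] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer (1998), Chapter 2.

[4] S. Dai et al., "Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker," arXiv:2302.10722 (2023).

[5] A. Drucker, "High-confidence predictions under adversarial uncertainty," ACM Trans. Computation Theory 5 (2013), article 12.

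[6] L. Dubins, "A discrete evasion game," Annals of Math. Studies 39 (1957), pp. 231-255.

[7] N. J. Fine, H. S. Wilf, "Uniqueness theorems for periodic functions," Proc. Amer. Math. Soc. 16 (1965), pp. 109-114.

[8] A. V. Goldberg, R. E. Tarjan, "A new approach to the maximum-flow problem," J. ACM 35 (1988), pp. 921-940.

[10] S. Karlin, "An infinite move game with a lag," Annals of Math. Studies 39 (1957), pp. 257-272.

[11] G. L. Nemhauser, L. E. Trotter, "Vertex packings: structural properties and algorithms," Math. Programming 8 (1975), pp. 232-248.

[12] B. O. Shubert, "Games of prediction of periodic sequences," Report NPS55SY71081A, Naval Postgraduate School, Monterey (1971).

[13] T. Smith, "Prediction of infinite words with automata," arXiv:1603.02597 (2016).

[14] B. von Stengel, "Efficient computation of behavior strategies," Games and Economic Behavior 14 (1996), pp. 220-246.
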